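# What if Nature is Only Nearly Efficient? A Relative-Entropy Incompleteness Theorem for Forecast Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a forecast test expose a charlatan when no fast algorithm describes the weather exactly? Chung, Lui and Pass considered Natures that are uniform algorithms with a known polynomial time bound and no hidden state. For every efficient test with completeness error $\epsilon$, they gave an uninformed polynomial-time forecaster that is rejected with probability at most $\epsilon+1/\mathrm{poly}(n)$ on each such Nature.

We extend their theorem to arbitrary distributions on $n$ outcomes from a fixed finite set, at a price measured by relative entropy. For each $R\le 2^n$ we construct an uninformed forecaster running in time $n^{O(R)}$. On every distribution within relative entropy $D$ of one of the above Natures, it is rejected with probability at most $\epsilon+1/\mathrm{poly}(n)+\sqrt{D/(2R)}$. The distribution may involve hidden state and need not be computable. The bound also holds when $D$ is replaced by a computational divergence, which can be far smaller. The case $D=0$, $R=1$ is the theorem of Chung, Lui and Pass.

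We also prove a nearly matching black-box lower bound. For $1/\mathrm{poly}(n)\le\epsilon\le1/8$, polynomially many queries to the test suffice to pass with probability $1/2$ on all distributions within relative entropy $D$ of a fair coin if and only if $D=O(\log(1/\epsilon))$.

**Keywords:** Forecast testing; incompleteness; relative entropy; query complexity

## 1. INTRODUCTION

A weather forecaster announces a probability of rain on each of $n$ days. Afterwards a test reads the forecasts and the weather, and accepts or rejects. The test is *complete with error $\epsilon$* if, whatever the distribution of the weather, true conditional probabilities are rejected with probability at most $\epsilon$. One would also like the test to be *sound*, so that it usually rejects a forecaster who knows nothing about the weather.

Sandroni [San03] proved that these goals conflict. For every complete test, the minimax theorem yields a randomized forecaster that passes with probability $1-\epsilon$ on every sequence of outcomes. (See also [VS05].) That forecaster need not be efficient.

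**Efficient charlatans.** Fortnow and Vohra [FV09] gave efficient tests that force a successful charlatan to factor integers, or even to solve PSPACE-hard problems. With an infinite horizon, cheating can be uncomputable [HS13]. Efficient cheating therefore calls for a restriction on the test or on Nature. Defensive forecasting [VTS05, FP26] restricts the test: it handles arbitrary data, for tests given by betting strategies or by sums of daily scores.

Chung, Lui and Pass [CLP13] allow every efficient test and restrict Nature. Their main theorem (Theorem 5 there) fixes an efficient complete test and polynomials $t$ and $p$. It gives one polynomial-time forecaster whose rejection probability is at most
$$\bar\epsilon=\epsilon+1/p(n)$$
for every uniform time-$t$ Nature $N$ without hidden state and all large $n$. They also report that the theorem extends to $O(\log n)$ bits of advice, and that cryptographic constructions rule out polylogarithmic advice. To our knowledge this remains the strongest unconditional result for general efficient tests.

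### 1.1 Our Treatment of Nearly Efficient Natures

The theorem of [CLP13] assumes that some short, fast program is a correct theory of the weather. Suppose instead that the weather follows an arbitrary distribution $M$, which we call a *source*, and that the program $N$ is merely a good theory. Its error can be measured by the relative entropy $\mathrm{KL}(M\|N)$, which is the expected total logarithmic score lost by forecasting with $N$ in place of $M$.

A little robustness comes for free. Let $\rho>\bar\epsilon$ be the rejection probability under $M$, and let $\mathrm{kl}$ denote binary relative entropy. The theorem of [CLP13] and the data-processing inequality give
$$\mathrm{kl}(\rho\,\|\,\bar\epsilon)\le \mathrm{KL}(M\|N).$$
This says nothing once $\mathrm{KL}(M\|N)\ge\ln(1/\bar\epsilon)$, which is about three nats for a test at the 5% level. Indeed, their guarantee allows certain rejection on an $\epsilon$-fraction of sequences, and $M$ may be concentrated there.

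**Our incompleteness theorem.** We show that the charlatan can divide the right-hand side by any constant and still run in polynomial time.

**THEOREM 1 (INFORMALLY STATED).** *Fix an efficient test with completeness error $\epsilon$ and polynomials $t,p$. For each $R\le2^n$ there is a uniform forecaster running in time $n^{O(R)}$ with the following property. For every uniform time-$t$ Nature $N$ without hidden state, all large $n$, and every source $M$, its rejection probability $\rho$ under $M$ is at most $\bar\epsilon$ or satisfies*
$$\mathrm{kl}(\rho\,\|\,\bar\epsilon)\le \frac{\mathrm{KL}(M\|N)}{R}.$$

The forecaster is told neither $M$ nor $N$. As in [CLP13], the outcome set is finite and the weather does not react to the forecasts. The formal theorem has the following consequences.

- For constants $D,\gamma>0$, a polynomial-time charlatan is rejected with probability at most $\bar\epsilon+\gamma$ on every source within relative entropy $D$ of a uniform time-$t$ Nature. For example, each daily probability may differ from $1/2$ by $100/\sqrt n$, with a sign that is an arbitrary function of the history.
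- If $\epsilon\le n^{-\Omega(1)}$, then for constants $k,\gamma>0$, a polynomial-time charlatan is rejected with probability at most $\gamma$ on every source satisfying $M\le n^kN$ pointwise for such a Nature $N$.
- The charlatan is rejected with probability below $\bar\epsilon+\gamma$ on each *individual* sequence outside a set of $N$-probability at most $e^{-2\gamma^2R}$. For a suitable polynomial $R$, this recovers Sandroni's guarantee for efficient tests, up to an inverse polynomial and in polynomial space.
- Relative entropy can be replaced by the amount by which circuits of size $n^{O(R)}$ can beat the logarithmic score of $N$. So $N$ may be far from the truth, provided that it is hard to improve on.
- When $M=N$, a negligible completeness error gives a negligible rejection probability. The bound stated in [CLP13] is inverse polynomial in this case.

**Our approach.** We first build a charlatan for the efficient Natures, following [CLP13]. We then tilt each Nature toward the sequences on which that charlatan is rejected, and build a second charlatan for the tilted Natures. After $R$ rounds we use one of the $R$ charlatans at random. If they are often rejected under $M$, then the last tilted Nature predicts $M$ much better than $N$ does. This improvement is at most $\mathrm{KL}(M\|N)$.

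A tilt is defined on whole sequences, whereas completeness concerns daily conditional probabilities, which may be hard to compute. We estimate them by sampling continuations of the history. Since the test may be sensitive to the smallest change in a forecast, we fix all the sampling coins in advance. The estimates then form a Nature in their own right, to which completeness applies exactly. This Nature dominates the intended tilt on every sequence, up to a factor close to one. That pointwise guarantee is what lets us handle an unknown source.

Several ingredients come from earlier work. Lemma 1 is the argument of [CLP13], based on multiplicative weights [FS99]. We add a floor on the weights to exploit the classical dominance property of Bayesian mixtures [Sol64]. Reweighting toward failures is the principle behind boosting and the hard-core lemma [Imp95]. Recursive sampling of continuations appears in attacks on coin flipping [HO14, BHT18], and distinguishers are converted into better sequential predictors in [AGK22, CV25]. Using one seed for all inputs is Adleman's argument [Adl78].

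### 1.2 The Cost of Cheating

Each round multiplies our running time by a polynomial. We show that such growth is unavoidable for forecasters that use the test as a black box, as ours does.

**THEOREM 2 (INFORMALLY STATED).** *Let $1/\mathrm{poly}(n)\le\epsilon\le1/8$, and let $D\le n^{1/3}$ be at least a sufficiently large constant times $\ln(1/\epsilon)$. Suppose a black-box forecaster passes every test of completeness error $\epsilon$ with probability at least $1/2$, on every source within relative entropy $D$ of a fair coin. Then it makes $n^{\Omega(D/\ln(D/\epsilon))}$ queries to the test.*

Our forecaster achieves this with $n^{O(D/\ln(1/\epsilon))}$ queries. The exponents agree up to a constant factor when $D\le(1/\epsilon)^{O(1)}$. In general they differ by a factor $O(\log D)$, which we do not close.

The test in the proof divides the days into blocks, each with a secret direction depending on the earlier outcomes. A query reveals information about a block only if its forecasts correlate with the secrets of all later blocks. To learn one secret, a forecaster must therefore learn the secrets of many possible futures.

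Dwork et al. [DKR+21] found a similar growth of the exponent for outcome indistinguishability, with lower bounds under complexity assumptions. There the growth arises because the distinguisher has oracle access to the predictor. Our tests see a single transcript.

### 1.3 Outline of Our Results

Section 2 gives the model and defines the computational divergence. Section 3 proves Theorem 1, stated formally as Theorem 3. Section 4 proves Theorem 4 and derives Theorem 2 from it.

## 2. PRELIMINARIES AND DEFINITIONS

We use the model of [CLP13]. Fix a finite outcome set $\mathcal O$ of size $\ell\ge2$. A *nature* $N$ is a deterministic, possibly non-uniform, machine. Given $1^n$ and a history $h$ of fewer than $n$ outcomes, it outputs a distribution $N(\cdot\mid h)$ on $\mathcal O$ with rational entries. For a string $x$ of at most $n$ outcomes we write $N(x)=\prod_iN(x_i\mid x_{<i})$. In particular, $N$ defines a distribution on $\mathcal O^n$.

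A *forecaster* is a probabilistic machine, possibly with state, that announces a distribution on $\mathcal O$ before each outcome. The *canonical forecaster* $P_N$ announces $N(\cdot\mid h)$. A *test* receives the $n$ forecasts and the $n$ outcomes, and accepts or rejects. It is *efficient* if it runs in probabilistic polynomial time.

A *source* is any distribution $M$ on $\mathcal O^n$. With the test understood, let $\mathrm{rej}(C,x)$ be the probability that forecaster $C$ is rejected when the outcomes are $x$. Put
$$\mathrm{rej}(C,M)=\mathbb E_{x\sim M}\,\mathrm{rej}(C,x).$$
If $M\le cM'$ pointwise, then $\mathrm{rej}(C,M)\le c\cdot\mathrm{rej}(C,M')$.

**DEFINITION 1 (COMPLETENESS [CLP13]).** *A test has* completeness error $\epsilon(\cdot)$, *where $0\le\epsilon(n)\le1$, if $\mathrm{rej}(P_N,N)\le\epsilon(n)$ for every nature $N$ and every $n$.*

We use Hoeffding's inequality [Hoe63]. If independent random variables take values in intervals of lengths $c_i$, then their sum exceeds its mean by at least $u>0$ with probability at most $\exp(-2u^2/\sum_i c_i^2)$. The same bound holds for the lower tail.

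### 2.1 Definitions of Divergence

The relative entropy is $\mathrm{KL}(M\|N)=\mathbb E_{x\sim M}\ln(M(x)/N(x))$. Its binary version is
$$\mathrm{kl}(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}.$$
Pinsker's inequality states that $\mathrm{kl}(u\|v)\ge2(u-v)^2$.

**DEFINITION 2 (COMPUTATIONAL DIVERGENCE).** *For a source $M$ and a nature $N$, let $D_s(M\|N)$ be the least $D\ge0$ such that*
$$\mathbb E_{x\sim M}\ln\frac{Q(x)}{N(x)}\le D$$
*for every nature $Q$ whose forecasts at length $n$ are strictly positive and computed by a Boolean circuit of size at most $s$. If $N$ vanishes somewhere on the support of $M$, set $D_s(M\|N)=\infty$.*

When finite, the displayed expectation equals $\mathrm{KL}(M\|N)-\mathrm{KL}(M\|Q)$. Hence
$$D_s(M\|N)\le\mathrm{KL}(M\|N)\qquad\text{for every }s.$$

The gap can be large. Let $N$ be a fair coin, and let $M$ be the output of a pseudorandom generator with seed length $n/2$ that is secure against polynomial-size circuits. Then $\mathrm{KL}(M\|N)=\Omega(n)$, but $D_s(M\|N)$ is negligible for each polynomial $s$. The reason is that $\ln(Q/N)$ is polynomially bounded, can be approximated efficiently, and has nonpositive mean under $N$.

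## 3. A UNIVERSAL CHEATING FORECASTER FOR NEARLY EFFICIENT NATURES

**THEOREM 3.** *Let $t(\cdot)$ and $p(\cdot)$ be positive polynomials, and let $T$ be an efficient test with completeness error $\epsilon(\cdot)$. Write $\bar\epsilon=\epsilon(n)+1/p(n)$. There are a constant $c$ and a uniform forecaster $C$, taking an additional integer input $R$, with the following property.*

*For every uniform nature $N$ running in time $t(\cdot)$, there is $n_N$ such that for all $n\ge n_N$ and $1\le R\le2^n$, the forecaster $C_R=C(1^n,R)$ satisfies:*

1. *It runs in time at most $s=n^{cR}$ and space at most $(nR)^c$.*
2. *For every source $M$ on $\mathcal O^n$, either $\mathrm{rej}(C_R,M)\le\bar\epsilon$ or*
$$\mathrm{kl}\big(\mathrm{rej}(C_R,M)\,\big\|\,\bar\epsilon\big)\le\frac{D_s(M\|N)}{R}\le\frac{\mathrm{KL}(M\|N)}{R}.$$
3. $\mathrm{rej}(C_R,N)\le\min\{\bar\epsilon,\ n^c\epsilon(n)\}$.

Part 3 with $R=1$ contains Theorem 5 of [CLP13]. Before the proof, we derive the consequences listed in the introduction.

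**COROLLARY 1.** *In the setting of Theorem 3, write $D=D_s(M\|N)$. Then:*

*(a) $\mathrm{rej}(C_R,M)\le\bar\epsilon+\sqrt{D/(2R)}$.*

*(b) If $\bar\epsilon<1$, then $\mathrm{rej}(C_R,M)\le(D/R+\ln2)/\ln(1/\bar\epsilon)$.*

*(c) For every $\gamma>0$, $\Pr_{x\sim N}[\mathrm{rej}(C_R,x)\ge\bar\epsilon+\gamma]\le e^{-2\gamma^2R}$.*

*Proof.* Part (a) follows from Pinsker's inequality. For (b), use $\mathrm{kl}(u\|\bar\epsilon)\ge u\ln(1/\bar\epsilon)-\ln2$ when the rejection probability exceeds $\bar\epsilon$, and $\bar\epsilon\ln(1/\bar\epsilon)\le\ln2$ otherwise.

For (c), call the event $E$ and assume $N(E)>0$. Apply (a) to $N$ conditioned on $E$. This source has relative entropy $\ln(1/N(E))$ from $N$, so $2\gamma^2R\le\ln(1/N(E))$. ∎

By (a), a constant $R$ suffices for constant divergence and constant excess rejection probability. If $\epsilon(n)\le n^{-a}$ for a constant $a\in(0,1]$ and $M\le n^kN$, then (b) with $p(n)=n$ gives rejection probability at most $k/(aR)+o(1)$. Finally, apply (c) with $N$ the uniform distribution, $\gamma=1/p(n)$ and $R=\ell n\lceil p(n)\rceil^2$. The exceptional set has probability less than $\ell^{-n}$, so it is empty. This gives rejection probability at most $\epsilon(n)+2/p(n)$ on every sequence, in polynomial space.

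We turn to the proof of Theorem 3. Increasing $p$ only strengthens the claim, so we may assume that $p(n)$ is a positive integer. We may also round $R$ up to a power of two, at the cost of increasing $c$. Write $\epsilon=\epsilon(n)$ and set
$$\delta=\frac1{p(n)},\qquad \xi=\frac{\delta^2}{20},\qquad \Gamma=\frac2{\delta\xi},\qquad \mathcal B=\{0,\xi,2\xi,\ldots,\Gamma\},\qquad K=n(|\mathcal B|+1).$$
The quantities $1/\xi$, $\Gamma$ and $K$ are polynomial in $n$.

**High-level description of the forecaster $C$.** The forecaster maintains a list of $K$ natures and alternates two procedures. The procedure $\mathsf{Mix}$ is a forecaster that does well against every nature in the current list. The procedure $\mathsf{Tilt}$ reweights a nature by approximately $1+\beta f(x)$, where $f(x)$ is the rejection probability of $\mathsf{Mix}$ on $x$. The best $\beta$ depends on the unknown source, so we keep one copy of each nature for each $\beta\in\mathcal B$.

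**Rounding.** Let $b=\lceil\log_2(2n\ell/\xi)\rceil$. A nature is *rounded* if all its daily probabilities are positive multiples of $2^{-b}$. Such a nature can be sampled exactly with $b$ coins per day.

To round a distribution $u$, give each outcome $o$ the mass $2^{-b}(\lfloor(2^b-\ell)u(o)\rfloor+1)$, and put the remaining mass on a fixed outcome. The new mass of $o$ is at least $(1-\ell2^{-b})u(o)\ge e^{-\xi/n}u(o)$. Let $[Q]$ be the nature obtained by rounding every forecast of $Q$. Then
$$[Q](x)\ge e^{-\xi}Q(x)\qquad\text{for all }x\in\mathcal O^n.\tag{1}$$

**The forecaster $\mathsf{Mix}(\mathcal F)$.** It has oracle access to a list $\mathcal F=(Q_1,\ldots,Q_K)$ of rounded natures. Let $L$ be the least power of two that is at least $K/\xi^2$.

1. Set $v_j=1$ for every $j$.
2. For $i=1,\ldots,L$ do:

   (a) Let $V_i=\sum_jv_j$ and $w_j=(1-\xi)v_j/V_i+\xi/K$. Define the nature
   $$W_i(o\mid h)=\frac{\sum_jw_jQ_j(ho)}{\sum_jw_jQ_j(h)},$$
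   and let $P_i$ be the canonical forecaster for $[W_i]$.

   (b) For each $j$, simulate $P_i$ against $Q_j$ and run $T$, using fresh coins. Let $Y_{ij}$ be $1$ if $T$ rejects and $0$ otherwise. Multiply $v_j$ by $1+\xi Y_{ij}$.
3. Pick $i\in\{1,\ldots,L\}$ uniformly, and follow $P_i$ on all $n$ days.

This takes polynomially many steps, coins and oracle calls. The polynomial does not depend on the complexity of the natures in $\mathcal F$.

**The nature $\mathsf{Tilt}(Q,\mathcal F,\beta;\sigma)$.** Here $Q$ is a rounded nature and $\beta\in\mathcal B$. Let $F(x;u)$ be the indicator that $\mathsf{Mix}(\mathcal F)$ is rejected on outcomes $x$, when $u$ supplies all the coins of the forecaster and the test. The seed $\sigma$ consists of $S$ independent uniform pairs $(z_i,u_i)$, where $S$ is a polynomial fixed in Lemma 2.

For a string $h$ of at most $n$ outcomes, let $x^i(h)\in\mathcal O^n$ be the continuation of $h$ sampled from $Q$ with coins $z_i$. Define
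$$\hat g(h)=1+\frac\beta S\sum_{i=1}^SF(x^i(h);u_i),\qquad Q^\circ(o\mid h)=\frac{Q(o\mid h)\,\hat g(ho)}{\sum_{o'}Q(o'\mid h)\,\hat g(ho')}.$$
Then $\mathsf{Tilt}(Q,\mathcal F,\beta;\sigma)$ is $[Q^\circ]$. For every fixed seed, this is a deterministic rounded nature. One of its forecasts takes polynomially many steps and calls to $Q$ and $\mathcal F$.

**The universal cheating forecaster $C$.** On input $(1^n,R)$:

1. Let $N_1,\ldots,N_n$ be the first $n$ Turing machines, each stopped after $t(n)$ steps per forecast. Replace any missing or invalid forecast by the uniform distribution. Set $Q^1_{j,\beta}=[N_j]$ for all $j\le n$ and $\beta\in\mathcal B$.
2. For $r=1,\ldots,R$ do:

   (a) Let $\mathcal F_r$ be the list of all $Q^r_{j,\beta}$ and all $[N_j]$.

   (b) For each $j,\beta$, draw and store a fresh seed $\sigma^r_{j,\beta}$. Define
   $$Q^{r+1}_{j,\beta}=\mathsf{Tilt}(Q^r_{j,\beta},\mathcal F_r,\beta;\sigma^r_{j,\beta}).$$
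3. Pick $r\in\{1,\ldots,R\}$ uniformly, and forecast using $\mathsf{Mix}(\mathcal F_r)$ with fresh coins.

Step 2 stores only the seeds. Forecasts of the natures are evaluated recursively when they are needed.

We first analyze the two procedures.

**LEMMA 1.** *For every list $\mathcal F=(Q_1,\ldots,Q_K)$ of rounded natures and every $j$,*
$$\mathrm{rej}(\mathsf{Mix}(\mathcal F),Q_j)\le\min\{\epsilon+6\xi,\ 2K\epsilon/\xi\}.$$

*Proof.* Condition on the weights at the start of round $i$. As a distribution on $\mathcal O^n$, $W_i$ equals $\sum_jw_jQ_j$. By (1) and completeness for the nature $[W_i]$,
$$\sum_jw_j\,\mathrm{rej}(P_i,Q_j)=\mathrm{rej}(P_i,W_i)\le e^\xi\,\mathrm{rej}(P_i,[W_i])\le e^\xi\epsilon.\tag{2}$$
Since $w_j\ge\xi/K$, we always have $\mathrm{rej}(P_i,Q_j)\le2K\epsilon/\xi$. This proves the second bound.

For the first bound, let $V_{L+1}$ be the final total weight. In round $i$,
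$$\ln(V_{i+1}/V_i)\le\xi\sum_j\frac{v_j}{V_i}Y_{ij}\le\frac{\xi}{1-\xi}\sum_jw_jY_{ij}.$$
Taking expectations, using (2) and summing over $i$ gives
$$\mathbb E\ln V_{L+1}\le\ln K+\frac{L\xi e^\xi\epsilon}{1-\xi}.$$
For each $j$ we also have $\ln V_{L+1}\ge\ln(1+\xi)\sum_iY_{ij}\ge\frac\xi{1+\xi}\sum_iY_{ij}$, and $\mathbb E\sum_iY_{ij}=L\cdot\mathrm{rej}(\mathsf{Mix}(\mathcal F),Q_j)$. Since $\xi\le1/20$, it follows that
$$\mathrm{rej}(\mathsf{Mix}(\mathcal F),Q_j)\le(1+\xi)\left(\frac{\ln K}{\xi L}+\frac{e^\xi\epsilon}{1-\xi}\right)\le2\xi+(1+4\xi)\epsilon\le\epsilon+6\xi.\qquad∎$$

**LEMMA 2.** *For a suitable polynomial $S$, the following holds for all $Q,\mathcal F,\beta$ as above. Let $f(x)=\mathrm{rej}(\mathsf{Mix}(\mathcal F),x)$. Except with probability $\eta=\xi/(2^nK\Gamma)$ over $\sigma$, the nature $Q'=\mathsf{Tilt}(Q,\mathcal F,\beta;\sigma)$ satisfies*
$$Q'(x)\ge e^{-2\xi}\,Q(x)\,\frac{1+\beta f(x)}{1+\beta\,\mathbb E_Qf}\qquad\text{for all }x\in\mathcal O^n.\tag{3}$$

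*Proof.* Let $g(h)=1+\beta\,\mathbb E_{x\sim Q}[f(x)\mid x\text{ extends }h]$. Then $g\ge1$, and $g(h)=\sum_oQ(o\mid h)g(ho)$ whenever $|h|<n$.

For fixed $h$, the variable $\hat g(h)$ is an average of $S$ independent variables in $[1,1+\Gamma]$ with mean $g(h)$. There are at most $2\ell^n$ strings $h$. By Hoeffding's inequality and a union bound,
$$\Pr\Big[\exists h:\ |\hat g(h)-g(h)|>\frac\xi{4n}\Big]\le4\ell^n\exp\Big(-\frac{S\xi^2}{8n^2\Gamma^2}\Big).$$
A polynomial $S$ makes this at most $\eta$.

Outside this event, $\hat g(h)/g(h)\in[1-\xi/(4n),\,1+\xi/(4n)]$ for every $h$. Therefore
$$Q^\circ(o\mid h)\ge\frac{1-\xi/(4n)}{1+\xi/(4n)}\,Q(o\mid h)\frac{g(ho)}{g(h)}\ge e^{-\xi/n}Q(o\mid h)\frac{g(ho)}{g(h)}.$$
Multiply these inequalities along $x$. The ratios telescope to $g(x)/g(\varnothing)=(1+\beta f(x))/(1+\beta\,\mathbb E_Qf)$. By (1), rounding costs a further factor of at most $e^{\xi}$. ∎

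We now prove the three parts of Theorem 3. Take $n$ large enough that $N=N_j$ for some $j\le n$.

**Part 1.** A forecast of a nature at level $r+1$ makes polynomially many calls to natures at level at most $r$. The polynomial is independent of $r$, because all seeds have the same polynomial length and all forecasts have $O(b)$ bits. The recursion has depth $O(R)$, so there are $n^{O(R)}$ calls in total.

The stored seeds, the recursion stack and the work within each call are polynomial in $nR$. This gives the time and space bounds. After hard-wiring the seeds, each $Q^{R+1}_{j,\beta}$ is computed by a circuit of size $n^{O(R)}$. Choose $c$ so that $s=n^{cR}$ also bounds this size.

**Part 2.** Fix $M$, and write $\rho=\mathrm{rej}(C_R,M)$ and $D=D_s(M\|N)$. We may assume that $\rho>\bar\epsilon$ and $D<\infty$. Put $\epsilon_1=\epsilon+\delta/2$, so that $\epsilon+6\xi\le\epsilon_1<\bar\epsilon<1$. Define
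$$\varphi(\beta)=\rho\ln(1+\beta)-\ln(1+\beta\epsilon_1).$$

**CLAIM 1.** *For every real $\beta\ge0$, we have $\varphi(\beta)\le D/R+6\xi$.*

*Proof.* Call a choice of all the seeds *good* if (3) holds for every tilt in Step 2. There are at most $2^nK$ tilts, and each uses a fresh seed. By Lemma 2, the seeds are good except with probability $\xi/\Gamma$.

Let $f_r(x)=\mathrm{rej}(\mathsf{Mix}(\mathcal F_r),x)$. Given the seeds, the rejection probability of $C_R$ is
$$\rho'=\frac1R\sum_{r=1}^R\mathbb E_Mf_r.$$
Its mean is $\rho$, so some good choice of seeds has $\rho'\ge\rho-\xi/\Gamma$. Fix that choice.

First let $\beta\in\mathcal B$. By Lemma 1, $f_r$ has mean at most $\epsilon_1$ under $Q^r_{j,\beta}$. Concavity gives $\ln(1+\beta f_r(x))\ge f_r(x)\ln(1+\beta)$. Apply (1) once and (3) $R$ times. For every $x$ in the support of $M$ we get
$$\ln\frac{Q^{R+1}_{j,\beta}(x)}{N(x)}\ge\ln(1+\beta)\sum_{r=1}^Rf_r(x)-R\ln(1+\beta\epsilon_1)-(2R+1)\xi.$$
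By Definition 2, the left-hand side has mean at most $D$ under $M$. Hence
$$\rho'\ln(1+\beta)-\ln(1+\beta\epsilon_1)\le D/R+3\xi.$$
Since $\ln(1+\beta)\le\Gamma$, this gives $\varphi(\beta)\le D/R+4\xi$ on $\mathcal B$.

For other values of $\beta$, consider the derivative
$$\varphi'(\beta)=\frac\rho{1+\beta}-\frac{\epsilon_1}{1+\beta\epsilon_1}.$$
It lies in $[-1,1]$, so $\varphi\le D/R+5\xi$ on $[0,\Gamma]$. For $\beta\ge\Gamma$,
$$\varphi'(\beta)\le\frac{1-\epsilon_1}{(1+\beta)(1+\beta\epsilon_1)}\le\frac1{\epsilon_1\beta^2}.$$
Thus $\varphi(\beta)\le\varphi(\Gamma)+1/(\epsilon_1\Gamma)\le\varphi(\Gamma)+\xi$. ∎

Apply the claim with $1+\beta=\frac{\rho(1-\epsilon_1)}{\epsilon_1(1-\rho)}$, or let $\beta\to\infty$ if $\rho=1$. The result is
$$\mathrm{kl}(\rho\|\epsilon_1)\le D/R+6\xi.$$
The difference
$$\mathrm{kl}(u\|\epsilon_1)-\mathrm{kl}(u\|\bar\epsilon)=u\ln\frac{\bar\epsilon}{\epsilon_1}+(1-u)\ln\frac{1-\bar\epsilon}{1-\epsilon_1}$$
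is increasing in $u$. At $u=\bar\epsilon$ it equals $\mathrm{kl}(\bar\epsilon\|\epsilon_1)\ge\delta^2/2>6\xi$. Since $\rho>\bar\epsilon$, we conclude that $\mathrm{kl}(\rho\|\bar\epsilon)\le D/R$.

**Part 3.** Part 2 with $M=N$ gives $\mathrm{rej}(C_R,N)\le\bar\epsilon$. Moreover, $[N]$ belongs to every $\mathcal F_r$, whatever the seeds. By (1) and Lemma 1,
$$\mathrm{rej}(C_R,N)\le e^\xi\cdot2K\epsilon/\xi\le n^c\epsilon$$
for large enough $c$. Theorem 3 follows. ∎

## 4. IMPOSSIBILITY OF MUCH FASTER BLACK-BOX CHEATING

In this section $\mathcal O=\{-1,1\}$, and $U$ is the uniform distribution on $\mathcal O^n$. We identify a forecast with its mean $\mu\in[-1,1]$, so it gives outcome $y$ probability $(1+\mu y)/2$.

**DEFINITION 3 (BLACK-BOX FORECASTER).** *A* black-box forecaster *is a randomized forecaster of unlimited computational power whose only access to the test is as an oracle. It may query transcripts of its choice, before or during the $n$ days.*

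**THEOREM 4.** *For all sufficiently large $n$ the following holds. Let $1\le B\le n^{1/3}$ be an integer, let $e^{-n^{1/4}}\le\epsilon\le1/2$, and let $0<\lambda\le1$. For every black-box forecaster $C$ making at most $n^{B/2}$ queries, there are a deterministic $n$-day test $T$ with completeness error $\epsilon$ and a source $M$ such that*
$$\mathrm{KL}(M\|U)\le32\lambda B\ln\lceil4B/\epsilon\rceil\qquad\text{and}\qquad\mathrm{rej}(C^T,M)\ge\lambda(1-\epsilon).$$

The test we construct consults an exponentially large random table. The theorem bounds the number of queries, and makes no claim about forecasters that read the code of an efficient test.

**The test and the source.** Set
$$m=\lfloor n/B\rfloor,\qquad J=\lceil4B/\epsilon\rceil,\qquad a=\sqrt{32\ln J},\qquad\alpha=a/\sqrt m.$$
Then $m\ge n^{2/3}-1$ and $a^2B=O(n^{7/12})=o(m)$. In particular, $\alpha<1$.

Divide the first $mB$ days into $B$ blocks of length $m$. The test ignores any remaining days. A *node at level $j$* is a string $h\in\mathcal O^{m(j-1)}$, where $1\le j\le B$. In a transcript, the node of a block is the string of outcomes preceding that block. Each node $h$ has a key $\theta_h\in\{-1,1\}^m$, and $\theta$ denotes the table of all keys.

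For a block with forecasts $\mu\in[-1,1]^m$ and outcomes $y\in\{-1,1\}^m$, we use the following terms.

- The forecasts $\mu$ *open* $h$ if $\langle\theta_h,\mu\rangle>\sqrt m\,\|\mu\|_2/10$.
- The outcomes $y$ *hit* $h$ if $\langle\theta_h,y\rangle\ge a\sqrt m/2$.
- The *likelihood ratio* of the block is $Z=\prod_{i=1}^m(1+\mu_iy_i)$.

The test $T_\theta$ examines the blocks in the order $B,B-1,\ldots,1$. It stops at the first block it meets whose forecasts do not open their node. It then rejects exactly when that block's outcomes hit the node and $Z\le J^3$. If every node is opened, it accepts.

The source $M_\theta$ generates the block after $h$ with independent outcomes of means $\alpha\theta_{h,1},\ldots,\alpha\theta_{h,m}$. Any remaining days are fair coins. Conditioning one day at a time gives
$$\mathbb E_{x\sim U}\left[\left(\frac{M_\theta(x)}{U(x)}\right)^2\right]=(1+\alpha^2)^{mB}\le e^{a^2B}.\tag{4}$$
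The left-hand side equals $\mathbb E_{M_\theta}[M_\theta/U]$. By Jensen's inequality, $\mathrm{KL}(M_\theta\|U)\le a^2B$.

We show that the test is complete, that a forecaster must open every node in order to pass, and that doing so takes many queries.

**LEMMA 3.** *For every $\theta$, the test $T_\theta$ has completeness error at most $\epsilon$.*

*Proof.* Fix a nature with its canonical forecaster, and condition on the node $h$ of a block. Each string $y$ has conditional probability $2^{-m}Z$, where $Z$ is computed from the forecasts along $y$. By Hoeffding's inequality, the fraction of strings that hit $h$ is at most $e^{-a^2/8}=J^{-4}$. So a hit with $Z\le J^3$ has probability at most $1/J$. A union bound over the blocks gives $B/J\le\epsilon$. ∎

**LEMMA 4.** *Fix $\theta$ and any forecaster. Under $M_\theta$, the probability that $T_\theta$ accepts while some block fails to open its node is at most $\epsilon/2$.*

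*Proof.* Condition on the forecaster's coins and on the node $h$ of a block. The sum $\langle\theta_h,y\rangle$ has mean $a\sqrt m$. Hence $y$ fails to hit $h$ with probability at most $e^{-a^2/8}\le1/J$.

For $z\in[-1,1]$,
$$1+\frac z2-\sqrt{1+z}=\frac{z^2/4}{1+z/2+\sqrt{1+z}}\ge\frac{z^2}{12}.$$
The forecast $\mu_i$ is determined before $y_i$ is drawn, so
$$\mathbb E\big[\sqrt{1+\mu_iy_i}\ \big|\ y_{<i}\big]\le\exp\Big(\frac{\alpha\theta_{h,i}\mu_i}2-\frac{\mu_i^2}{12}\Big).$$
Iterating gives $\mathbb E[\sqrt Z\,e^{-G}]\le1$, where $G=\alpha\langle\theta_h,\mu\rangle/2-\|\mu\|_2^2/12$. If $\mu$ does not open $h$, then
$$G\le\frac{a\|\mu\|_2}{20}-\frac{\|\mu\|_2^2}{12}\le\frac{3a^2}{400}<\frac12\ln J.$$
If in addition $Z>J^3$, then $\sqrt Z\,e^{-G}>J$. By Markov's inequality, this has probability at most $1/J$.

Except with probability $2B/J\le\epsilon/2$, every block that fails to open its node therefore has a hit and $Z\le J^3$. In that case the test rejects whenever such a block exists. ∎

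**LEMMA 5.** *Choose $\theta$ uniformly, and draw the outcomes from $U$ independently of $\theta$. A black-box forecaster making at most $n^{B/2}$ queries opens the nodes of all $B$ blocks with probability at most $e^{-m/1000}$.*

*Proof.* Including the final verdict, the test is evaluated at most $q=\lfloor n^{B/2}\rfloor+1$ times. Put $d=\lceil m/200\rceil$. For large $n$ we have $d\ge3\sqrt n$, and so $d^B>q$.

An evaluation accesses $\theta$ only through two kinds of questions. It asks "does $\mu$ open $h$?" at successive levels until an answer is no. It then asks one question "does $y$ hit $h$?" at that same node. We may reveal all these answers to the forecaster. Observe that if $h$ is at a level $j<B$, then a hit question $(h,y)$ is asked only after the node $hy$ has been opened.

Call a node *opened early* if an opening question there is answered yes before $d$ distinct hit questions have been asked there.

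Suppose no node is opened early. Then every opened node has received $d$ distinct hit questions. Every opened node at a level $j<B$ consequently has $d$ distinct opened children. If the level-$1$ node is opened, then at least $d^{B-1}$ nodes at level $B$ are opened, and at least $d^B$ hit questions have been asked. This is impossible, since each evaluation asks at most one. It therefore suffices to bound the probability of an early opening.

At most $qB$ nodes are ever questioned. We may generate the experiment by drawing independent uniform keys $\theta^{(1)},\ldots,\theta^{(qB)}$ and assigning $\theta^{(i)}$ to the $i$th distinct node questioned. Fix $i$, the forecaster's coins, the outcomes, and all keys other than $\theta^{(i)}$.

For each string $w\in\{0,1\}^{d-1}$, consider the following modified run. At the $i$th node, answer every opening question with no, and answer the $k$th distinct hit question with $w_k$. Abort if a $d$th distinct hit question is asked there, or if a $(q+1)$st evaluation begins.

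These runs do not depend on $\theta^{(i)}$. Together they submit at most $2^{d-1}q$ vectors $\mu$ in opening questions at the $i$th node. If that node is opened early in the real run, then the real run agrees with one of the modified runs until the first yes there. One of these vectors must therefore open the node.

By Hoeffding's inequality, a fixed nonzero vector opens a node with a uniform key with probability at most $e^{-m/200}$. The zero vector never opens a node. Taking a union bound over $i$ as well, an early opening has probability at most
$$q^2B\,2^{d-1}e^{-m/200}\le q^2B\,e^{-(1-\ln2)m/200}\le e^{-m/1000}.$$
The last step uses $\ln(q^2B)=O(n^{1/3}\ln n)=o(m)$. ∎

*Proof of Theorem 4.* Choose $\theta$ uniformly. Let $E$ be the event that the forecasts announced by $C^{T_\theta}$ open the nodes of all $B$ blocks. By Cauchy–Schwarz, (4) and Lemma 5,
$$\Pr_{\theta,\ x\sim M_\theta}[E]=\mathbb E_{\theta,\ x\sim U}\Big[\mathbf 1_E\frac{M_\theta(x)}{U(x)}\Big]\le\exp\Big(\frac{a^2B}2-\frac m{2000}\Big)\le\frac\epsilon2$$
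for large $n$. Here the probabilities also range over the coins of $C$.

Together with Lemma 4, this bounds the acceptance probability, averaged over $\theta$, by $\epsilon$. Fix a $\theta$ for which it is at most $\epsilon$. Take $T=T_\theta$ and $M=\lambda M_\theta+(1-\lambda)U$. The test is complete by Lemma 3, and $\mathrm{rej}(C^T,M)\ge\lambda(1-\epsilon)$. Convexity of relative entropy gives $\mathrm{KL}(M\|U)\le\lambda a^2B$. ∎

**Comparing the two bounds.** Let $1/\mathrm{poly}(n)\le\epsilon\le1/8$. Consider the task of passing with probability at least $1/2$ on every source with $\mathrm{KL}(M\|U)\le D$.

The forecaster of Section 3 uses $T$ only through evaluations, and the efficiency of $T$ is not needed for the bound in terms of relative entropy. Choose $p$ with $1/p(n)\le\epsilon$. Then $\bar\epsilon\le2\epsilon\le1/4$, so $\mathrm{kl}(1/2\,\|\,\bar\epsilon)=\Omega(\ln(1/\epsilon))$. Taking $R=O(1+D/\ln(1/\epsilon))$ shows that
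$$n^{O(1+D/\ln(1/\epsilon))}\ \text{ queries suffice.}$$

For the lower bound, let $D\le n^{1/3}$ be at least a sufficiently large constant times $\ln(1/\epsilon)$. Then $B=\lfloor D/(32\ln\lceil4D/\epsilon\rceil)\rfloor$ lies between $1$ and $D$. Theorem 4 with $\lambda=1$ shows that
$$n^{\Omega(D/\ln(D/\epsilon))}\ \text{ queries are necessary.}$$
This proves Theorem 2. The task only becomes harder as $D$ grows, so polynomially many queries suffice if and only if $D=O(\ln(1/\epsilon))$.

## 5. REFERENCES

[Adl78] Leonard Adleman, *Two theorems on random polynomial time*, FOCS, 1978, pp. 75–83.

[AGK22] David Alvarez-Melis, Vikas Garg, and Adam Tauman Kalai, *Why GANs are overkill for NLP*, arXiv:2205.09838, 2022.

[BHT18] Itay Berman, Iftach Haitner, and Aris Tentes, *Coin flipping of any constant bias implies one-way functions*, J. ACM **65** (2018), no. 3.

[CLP13] Kai-Min Chung, Edward Lui, and Rafael Pass, *Can theories be tested? A cryptographic treatment of forecast testing*, ITCS, 2013.

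[CV25] Xinyuan Cao and Santosh S. Vempala, *Provable long-range benefits of next-token prediction*, arXiv:2512.07818, 2025.

[DKR+21] Cynthia Dwork, Michael P. Kim, Omer Reingold, Guy N. Rothblum, and Gal Yona, *Outcome indistinguishability*, STOC, 2021; arXiv:2011.13426.

[FP26] Gabriele Farina and Juan Carlos Perdomo, *Defensive generation*, arXiv:2602.21390, 2026.

[FS99] Yoav Freund and Robert E. Schapire, *Adaptive game playing using multiplicative weights*, Games and Economic Behavior **29** (1999), 79–103.

[FV09] Lance Fortnow and Rakesh V. Vohra, *The complexity of forecast testing*, Econometrica **77** (2009), 93–105.

[HO14] Iftach Haitner and Eran Omri, *Coin flipping with constant bias implies one-way functions*, SIAM J. Comput. **43** (2014), 389–409.

[Hoe63] Wassily Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

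[HS13] Tai-Wei Hu and Eran Shmaya, *Expressible inspections*, Theoretical Economics **8** (2013), 263–280.

[Imp95] Russell Impagliazzo, *Hard-core distributions for somewhat hard problems*, FOCS, 1995, pp. 538–545.

[San03] Alvaro Sandroni, *The reproducible properties of correct forecasts*, International Journal of Game Theory **32** (2003), 151–159.

[Sol64] Ray J. Solomonoff, *A formal theory of inductive inference, Part I*, Information and Control **7** (1964), 1–22.

[VS05] Vladimir Vovk and Glenn Shafer, *Good randomized sequential probability forecasting is always possible*, J. Royal Statistical Society B **67** (2005), 747–763.

[VTS05] Vladimir Vovk, Akimichi Takemura, and Glenn Shafer, *Defensive forecasting*, AISTATS, 2005; arXiv:cs/0505083.
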